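\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.35in]{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{Identifying Intelligent Processes via Optimal Witness Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An evaluator wants to learn which of $M$ known models is answering its
queries, and has a set of probes that separates every pair of models by $\eta$
in $\ell_1$ distance.  Das and Gupta showed that
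$O(\eta^{-2}M\log(M/\delta))$ evaluations then suffice for error probability
$\delta$.  We determine, up to universal constants, the best bound on the
expected number of evaluations that such a margin can guarantee.  The answer is
an explicit formula, valid for every prior, every $\eta\leq1$, and every
$\delta$ up to half the error of guessing without data.  For the uniform prior
it is $\Theta(\eta^{-2}(M+\sqrt M\log(1/\delta)))$, which is smaller than the
bound from noisy maximum finding by a factor of up to $\sqrt M$.  The upper
bound combines a search for the true model with certificates that are short on
average.  The lower bound uses a set system built from concatenated
Reed--Solomon codes.  Our procedure tolerates errors in the response
distributions, so it can be built from calibration samples.
\end{abstract}

\section{Introduction}

Consider a black box that runs one of $M$ language models, drawn from a prior
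$b_1\geq\dots\geq b_M$.  Das and Gupta \cite{dasgupta2026} divide its
identification into an outer stage, which builds a set of probes, and an inner
stage, which uses them sequentially.  The two stages are linked by their
\emph{witness bound}: if the probes separate each pair of models at margin
$\eta$, the least expected number $V_\delta$ of evaluations at error $\delta$
satisfies
\begin{equation}
    V_\delta\leq(M-1)\left\lceil\frac8{\eta^2}\log\frac{M-1}\delta\right\rceil.
    \label{eq:old-bound}
\end{equation}
The same bound is the online guarantee in their calibration theorem
\cite[Theorems~3.3 and~4.2]{dasgupta2026}.

Known methods remove the factor $\log M$.  The knockout tournament of Feige,
Raghavan, Peleg and Upfal \cite{feige1994} gives
$O(\eta^{-2}M\log(1/\delta))$.  This order is optimal when cost is measured
under the worst candidate, as the noisy OR problem shows
\cite{feige1994,zhu2023}.  Linear dependence on $M$ is also known for locally
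private hypothesis selection \cite{pour2024}.  However, $V_\delta$ is an
average over the prior, and these results do not determine it.  The theory of
active testing does treat this average.  It gives asymptotics as $\delta\to0$
for a fixed experiment \cite{chernoff1959}, bounds in terms of max--min
divergences and likelihood ratios \cite{naghshvar2013}, and approximation
ratios \cite{gan2021}.  To our knowledge, it does not give the worst case over
experiments with a given margin.

We show that this worst case has order
\begin{equation}
    \frac{G_\delta+\|x\|_2+(b_1+\delta)\|x\|_1}{\eta^2}
    \label{eq:intro-formula}
\end{equation}
for all $\delta\leq(1-b_1)/2$ and $\eta\leq1$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}).  Here $G_\delta$ is the
guesswork of the prior after mass $\delta$ is discarded, and $e^{-x_j}$ is the
error allowed under candidate $j$ by a water-filling rule.  For the uniform
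prior, \eqref{eq:intro-formula} has order
\[
    \frac{M+\sqrt M\log(1/\delta)}{\eta^2}.
\]
Thus error $e^{-\sqrt M}$ has the same worst-case order of cost as constant
error.  At the same time, the additive bound
$O(\eta^{-2}(M+\log(1/\delta)))$, which one might expect from noisy search, is
false.

The square root has a noiseless ancestor.  Kushilevitz, Linial, Rabinovich and
Saks \cite{klrs1996} proved that a member of a family of $M$ binary vectors is
determined by $O(\sqrt M)$ coordinates on average, and that this is tight.
Lemmas~\ref{lem:certificates} and~\ref{lem:packing} develop their idea.  We need
to allow general response laws, an arbitrary prior, and a different confidence
level against each rival.  We must also find the right certificate without
knowing the true model, and without losing a logarithmic factor.

\section{Sequential identification under a separating design}
\label{sec:setting}

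\subsection{Experiment and margin}

We use the model of \cite{dasgupta2026}.  Let $M\geq2$.  The unknown index
$I^\star\in[M]$ has prior $b$, with $b_1\geq\dots\geq b_M>0$.  A design $S$
provides a finite set $\mathcal A_S$ of evaluations.  At each step the evaluator
picks some $a\in\mathcal A_S$, possibly at random and depending on the past.
Given the past and $I^\star=i$, the response $Y$ has law $P_i^a$.  A procedure
consists of such a policy, an almost surely finite stopping time $\tau$, and a
declaration $\widehat I$.  We write $\PP_i,\EE_i$ under candidate $i$, and
$\PP,\EE$ for the averages over the prior.  The value of the design is
\[
    V_\delta(\gamma_S;b)
    :=\inf\bigl\{\EE\tau:\ \PP(\widehat I\neq I^\star)\leq\delta\bigr\}.
\]
Each evaluation has a summary map $\varphi_a$ with values in $[K]$, and $Q_i^a$
denotes the law of $\varphi_a(Y)$ under candidate $i$.  The design is
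\emph{$\eta$-separating} if
\[
    \max_{a\in\mathcal A_S}\|Q_i^a-Q_j^a\|_1\geq\eta
    \qquad\text{for all }i\neq j.
\]
Logarithms have base $e$, $y_+:=\max\{y,0\}$, and $\log_+y:=\log\max\{y,1\}$.
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

\subsection{The complexity of a prior}

Let $t_k:=\sum_{j>k}b_j$ for $k\geq0$.  Declaring candidate $1$ at once has
error $1-b_1$.  We study targets that are at most half of this.

\begin{definition}[Prior complexity]
\label{def:complexity}
Let $0<\delta\leq(1-b_1)/2$.  Let $\lambda\in(0,b_2)$ be the unique solution of
\begin{equation}
    \sum_{j=2}^M\min\{b_j,\lambda\}=\delta.
    \label{eq:water}
\end{equation}
Put $x_j:=\log_+(b_j/\lambda)$ and $x:=(x_2,\ldots,x_M)$.  Define
\begin{equation}
    G_\delta:=\sum_{k\geq0}(t_k-\delta)_+,
    \qquad
    \Phi_\delta(b):=G_\delta+\|x\|_2+(b_1+\delta)\|x\|_1.
    \label{eq:phi}
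\end{equation}
\end{definition}

The quantity $G_\delta$ is the guesswork $\sum_i ib_i$ of Massey
\cite{massey1994} with mass $\delta$ deleted from the least likely candidates,
as in guessing with errors \cite{kuzuoka2020}.

We record three estimates.  First,
$\delta=\sum_{j\geq2}b_je^{-x_j}\geq(1-b_1)e^{-x_2}$, so $x_2\geq\log2$.
Second, $t_k-\delta\geq\frac12-kb_1$, so
$G_\delta\geq\int_0^\infty(\frac12-sb_1)_+\,\mathrm ds$.  These and the
arithmetic--geometric mean inequality give
\begin{equation}
    \|x\|_1\geq\log2,
    \qquad
    G_\delta\geq\frac1{8b_1},
    \qquad
    \sqrt{\|x\|_1}\leq4G_\delta+b_1\|x\|_1.
    \label{eq:basic}
\end{equation}

\begin{remark}[Two priors]
\label{rem:examples}
Let $\delta\leq1/4$.  For the uniform prior, $\lambda=\delta/(M-1)$ and
$x_j\asymp\log(1/\delta)$, so
\[
    \Phi_\delta(b)\asymp M+\sqrt M\log(1/\delta).
\]
If $b_1=1/2$ and the other candidates are equally likely, then
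$x_j=\log(1/(2\delta))$ and $\Phi_\delta(b)\asymp M\log(1/\delta)$.  Making one
candidate more likely can therefore raise the worst-case cost by a factor of
order $\sqrt M$.
\end{remark}

\section{Inner procedures from pairwise witnesses}
\label{sec:upper}

Our procedure repeatedly proposes a candidate and tries to confirm it.  This
two-phase pattern is classical in active testing; see
\cite[Section~2.2]{naghshvar2013}.  We first isolate what the procedure needs to
know about the design.

\subsection{Witness systems}

An evaluation that separates $i$ from $l$ also separates every third candidate
from at least one of them.  The next definition records this extra information.

\begin{definition}[Witness system]
\label{def:witness}
Let $\varepsilon>0$.  An $\varepsilon$-witness system assigns to every ordered
pair $(i,l)$ of distinct candidates a set $R_{il}\subseteq[M]$ and a score
$X_{il}=\1\{\varphi_a(Y)\in E\}-\theta$, where $a\in\mathcal A_S$,
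$E\subseteq[K]$ and $\theta\in\mathbb R$ depend on the pair, and $Y$ is a
response to $a$.  We require
\begin{equation}
    \EE_iX_{il}\geq\varepsilon,
    \qquad
    \EE_jX_{il}\leq-\varepsilon\quad(j\in R_{il}),
    \qquad
    R_{il}\cup R_{li}=[M].
    \label{eq:witness}
\end{equation}
\end{definition}

Since $l\notin R_{li}$, we have $l\in R_{il}$.  It follows that
$\varepsilon\leq\theta\leq1-\varepsilon$.  Hence $\varepsilon\leq1/2$ and
$|X_{il}|\leq1-\varepsilon$.

\begin{lemma}[Witnesses from approximate laws]
\label{lem:witness}
Let $\widetilde Q_j^a$ be laws on $[K]$ with
$|\widetilde Q_j^a(E)-Q_j^a(E)|\leq\zeta$ for all $j$, $a\in\mathcal A_S$ and
$E\subseteq[K]$.  Suppose that
$\max_{a\in\mathcal A_S}\|\widetilde Q_i^a-\widetilde Q_l^a\|_1
\geq\widetilde\eta>8\zeta$ for all $i\neq l$.  Then an
$(\widetilde\eta/8-\zeta)$-witness system can be computed from the laws
$\widetilde Q_j^a$.  In particular, every $\eta$-separating design has an
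$(\eta/8)$-witness system.
\end{lemma}

\begin{proof}
For $i<l$, choose $a$ and $E$ such that the numbers
$\mu_j:=\widetilde Q_j^a(E)$ satisfy $\mu_i-\mu_l\geq\widetilde\eta/2$.  Take
\[
    \theta:=\frac{3\mu_i+\mu_l}4,
    \qquad
    R_{il}:=\Bigl\{j:\mu_j\leq\frac{\mu_i+\mu_l}2\Bigr\}.
\]
Then $\mu_i-\theta\geq\widetilde\eta/8$, and
$\theta-\mu_j\geq\widetilde\eta/8$ for $j\in R_{il}$.  Passing to the true laws
loses at most $\zeta$.  For $(l,i)$, apply the same construction to $a$ and the
complement of $E$.  This gives $R_{li}=\{j:\mu_j\geq(\mu_i+\mu_l)/2\}$.
\end{proof}

We use the following standard bound.  Suppose that, given the past, each $\xi_t$
lies in an interval of length one and has mean at most $-\mu<0$.  By Hoeffding's
lemma \cite{hoeffding1963}, $\exp(8\mu\sum_{s\leq t}\xi_s)$ is a
supermartingale.  The maximal inequality then gives
\begin{equation}
    \Pr\Bigl(\sum_{s\leq t}\xi_s\geq h\text{ for some }t\Bigr)
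    \leq e^{-8\mu h}.
    \label{eq:maximal}
\end{equation}

\subsection{Contests}

A contest selects one candidate, and allows a different error probability for
each participant.

\begin{lemma}[Contest]
\label{lem:contest}
Fix an $\varepsilon$-witness system, a nonempty set $J\subseteq[M]$, and numbers
$\ell_j>0$ for $j\in J$.  There is a procedure that returns a member of $J$ and
never uses more than
\[
    \frac1{4\varepsilon^2}\sum_{j\in J}\ell_j+\frac{|J|}\varepsilon
\]
evaluations.  Under each $j\in J$, it returns $j$ with probability at least
$1-e^{-\ell_j}$.
\end{lemma}

\begin{proof}
Give candidate $j$ the capital $\ell_j/(4\varepsilon)$.  While at least two
capitals are positive, take the first two such candidates $i<l$ and observe
$X_{il}$.  Add $X_{il}-\varepsilon/2$ to the capital of $i$, and
$-X_{il}-\varepsilon/2$ to that of $l$.  At the end, return the candidate with
positive capital, or $\min J$ if there is none.

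Each evaluation lowers the total capital by $\varepsilon$, and every capital
stays above $-1$.  Just before the last evaluation, two capitals are positive.
If $N\geq1$ evaluations are used, it follows that
\begin{equation}
    (N-1)\varepsilon<\sum_{j\in J}\frac{\ell_j}{4\varepsilon}+|J|-2,
    \label{eq:contest-length}
\end{equation}
which gives the cost bound.  In each of its matches, the true candidate gains at
least $\varepsilon/2$ in conditional expectation.  By \eqref{eq:maximal}, the
capital of a true candidate $j\in J$ is ever exhausted with probability at most
$e^{-\ell_j}$.
\end{proof}

\begin{remark}[Explicit constants]
Of the conditions in \eqref{eq:witness}, the contest uses only
$\EE_iX_{il}\geq\varepsilon$ and $\EE_lX_{il}\leq-\varepsilon$.  In an
$\eta$-separating design, midpoint thresholds achieve these with
$\varepsilon=\eta/4$.  So \eqref{eq:contest-length} gives
\[
    V_\delta(\gamma_S;b)\leq
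    \left\lceil\frac{4M}{\eta^2}\log\frac1\delta+\frac{4(M-2)}\eta\right\rceil
    \qquad\text{for all }\delta\in(0,1).
\]
This has the known order from \cite{feige1994}.  It never exceeds
\eqref{eq:old-bound}, because $\eta\leq2$ and $M-2\leq(M-1)\log(M-1)$.
\end{remark}

\subsection{Certificates and audits}

Fix an $\varepsilon$-witness system, an integer $2\leq n\leq M$, and positive
integers $z_1,\ldots,z_n$.  Write $z:=(z_2,\ldots,z_n)$; like $x$, this vector
omits the first candidate.  A \emph{certificate} for $i\in[n]$ is a list of
elements of $[n]\setminus\{i\}$, with repetitions allowed, such that for each
$j\in[n]\setminus\{i\}$ at least $z_j$ entries $l$ satisfy $j\in R_{il}$.

Listing every rival $j$ exactly $z_j$ times always gives a certificate.  On
average, much shorter lists suffice.

\begin{lemma}[Short certificates]
\label{lem:certificates}
For any positive weights $v_1,\ldots,v_n$, there are certificates whose lengths
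$T_1,\ldots,T_n$ satisfy
\[
    \sum_{i=1}^nv_iT_i
    \leq10\|v\|_1\|z\|_2+\|v\|_\infty\|z\|_1+z_1\sum_{i=2}^nv_i.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|v\|_1=1$.  Let $p:=\lceil\|z\|_2\rceil$ and
$\mu_i:=\lceil pv_i\rceil$.  Sort the candidates by decreasing weight and cut
them into consecutive blocks of size $p$, the last possibly smaller.  Start the
list of $i$ with $\mu_l$ copies of each other member $l$ of its block.  This uses
at most $2p$ entries.

Fix $j\geq2$.  Let $U_j$ be the set of $i\neq j$ whose starting list has fewer
than $z_j$ entries $l$ with $j\in R_{il}$.  Let $U$ be the intersection of $U_j$
with one block.  For distinct $i,l\in U$, the candidate $j$ lies in $R_{il}$ or
in $R_{li}$.  Writing $\mu(U):=\sum_{i\in U}\mu_i$, we obtain, for nonempty $U$,
\[
    z_j\mu(U)
    \geq\sum_{i\in U}\mu_i\sum_{l\in U\setminus\{i\}:\,j\in R_{il}}\mu_l
    \geq\sum_{\substack{i,l\in U\\i<l}}\mu_i\mu_l
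    \geq\frac{\mu(U)}2\Bigl(\mu(U)-\max_{i\in U}\mu_i\Bigr).
\]
Thus $\mu(U)\leq2z_j+\max_{i\in U}\mu_i$.  In the first block this gives
$v(U)\leq\mu(U)/p\leq\|v\|_\infty+3z_j/p$.  In a later block, every weight is at
most $1/p$ times the total weight of the preceding block.  There $\mu_i=1$ and
$|U|\leq3z_j$, so the later blocks together contribute weight at most $3z_j/p$.
Hence
\[
    v(U_j)\leq\|v\|_\infty+\frac{6z_j}p.
\]

For each $j\geq2$, append $z_j$ copies of $j$ to the list of every $i\in U_j$.
Append $z_1$ copies of $1$ to the list of every $i\geq2$.  Since $j\in R_{ij}$,
all the lists are now certificates.  Their weighted length is at most
\[
    2p+\|v\|_\infty\|z\|_1+\frac{6\|z\|_2^2}p+z_1\sum_{i=2}^nv_i,
\]
and $\|z\|_2\leq p\leq2\|z\|_2$.
\end{proof}

A certificate can be checked at a cost linear in its length.  As in the
random-walk methods of \cite{feige1994}, we avoid a union bound by giving all
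the checks one shared deadline.

\begin{lemma}[Audit]
\label{lem:audit}
Let $i$ have a certificate of length $T_i$, and let $c\geq1$ be an integer.
There is a test, the \emph{audit of $i$ at strength $c$}, that uses at most
$4cT_i/\varepsilon^2$ evaluations.  It rejects under $i$ with probability at most
$8^{-c}$.  It accepts under $j\in[n]\setminus\{i\}$ with probability at most
$e^{-cz_j}$.
\end{lemma}

\begin{proof}
Repeat the certificate $c$ times to obtain $L:=cT_i\geq c$ entries, and process
them in order.  For an entry $l$, observe fresh copies of $X_{il}$ until their
sum reaches $1/(8\varepsilon)$.  Accept if all entries are completed within
$N:=\lceil3L/\varepsilon^2\rceil$ evaluations in total.  Otherwise reject at time
$N$.

Under $j$, an entry $l$ with $j\in R_{il}$ is ever completed with conditional
probability at most $e^{-1}$, by \eqref{eq:maximal}.  There are at least $cz_j$
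such entries.

Under $i$, every score has conditional mean at least $\varepsilon$.  For the
analysis, pad an early finish with further copies of the last score, so that
there are $N$ scores.  Upon rejection their sum is at most
$L(1+1/(8\varepsilon))\leq L/\varepsilon\leq N\varepsilon/3$.  By the
Azuma--Hoeffding inequality, this has probability at most
$e^{-8N\varepsilon^2/9}\leq e^{-8L/3}\leq8^{-c}$.
\end{proof}

\subsection{The optimal witness bound}

A wrong proposal may have a very long certificate, so we cannot audit every
proposal.  We postpone an audit until the search has used a comparable budget.

\begin{proposition}[Prescribed error levels]
\label{prop:profile}
Fix an $\varepsilon$-witness system, $2\leq n\leq M$, and positive integers
$z_1,\ldots,z_n$ with $z_1\leq z_2+1+\log(b_1/b_2)$.  Put
$B:=1/b_1+\sum_{i\leq n}ib_i$.  There is a deterministic procedure, depending
only on these data and $b$, such that
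$\PP_j(\widehat I\neq j)\leq3e^{-z_j}$ for all $j\leq n$ and
\begin{equation}
    \varepsilon^2\EE\tau
    \lesssim B+\|z\|_2+b_1\|z\|_1+t_n(z_1+\|z\|_1).
    \label{eq:profile}
\end{equation}
\end{proposition}

\begin{proof}
Let $B_r:=2^rB$.  For $i\leq n$, let $r_i:=\min\{r\geq0:B_r\geq i\}$ and
$v_i:=(1+r_i)b_i$.  We have $1+r_i\leq2^{r_i}\leq1+2i/B$ and $ib_i\leq1$.
Therefore
\begin{equation}
    \|v\|_1\leq3,\qquad\|v\|_\infty\leq3b_1.
    \label{eq:weights}
\end{equation}
Take the certificates given by Lemma~\ref{lem:certificates} for these weights.

The procedure alternates evaluations between two routines and declares the
output of the first to halt.  The \emph{backup} is one contest on $[n]$ with
$\ell_j=z_j$.  It halts after $O((z_1+\|z\|_1)/\varepsilon^2)$ evaluations under
every candidate.  The \emph{search} keeps a counter $c$, initially $1$, and runs
rounds $r=0,1,\ldots$ as follows.
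\begin{enumerate}
    \item Run a contest on $\{j:j\leq\min\{n,B_r\}\}$ with
    $\ell_j=3\log(2B_r/j)$.  Let $w$ be the winner.
    \item If $cT_w\leq B_r$, audit $w$ at strength $c$.  If the audit accepts,
    halt with output $w$.  If it rejects, increase $c$ by one.
\end{enumerate}
Since $\sum_{j\leq B_r}\log(B_r/j)\leq B_r$, rounds $0,\ldots,r$ together use
$O(B_r/\varepsilon^2)$ evaluations.

Each strength is used at most once, for a candidate chosen before that audit
begins.  Under $j\leq n$, the probability that either routine gives a wrong
output is therefore at most
$e^{-z_j}+\sum_{c\geq1}e^{-cz_j}\leq3e^{-z_j}$.

For the cost, fix a true candidate $i\leq n$ and let the search run without
interruption.  All responses are fresh.  We may thus generate in advance,
independently, the outcome of each round's contest and of the audit of each
candidate at each strength.  Let $r^*\geq r_i$ be the first index from which $i$
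wins every contest.  Let $c^*\geq1$ be the first strength from which every audit
of $i$ accepts.  In round $r\geq r_i$, candidate $i$ loses with probability at
most $(i/(2B_r))^3\leq8^{-(r-r_i+1)}$.  Hence $r^*$ and $c^*$ are almost surely
finite and independent, and
\begin{equation}
    \PP_i(r^*=r_i+s)\leq8^{-s},
    \qquad
    \PP_i(c^*=1+s)\leq8^{-s}
    \qquad(s\geq0).
    \label{eq:tails}
\end{equation}

The counter is at most $r^*+1$ at the start of round $r^*$.  Afterwards it
increases only through rejected audits of $i$.  These have distinct strengths
below $c^*$, so there are at most $c^*-1$ of them, and the counter never exceeds
$r^*+c^*$.  Every round $r\geq r^*$ with $B_r\geq(r^*+c^*)T_i$ thus contains an
audit of $i$.  Consequently, the last round $r$ of the search satisfies
\[
    B_r\leq2^{c^*-1}\max\{B_{r^*},\,2(r^*+c^*)T_i\}.
\]
Taking expectations with \eqref{eq:tails} gives
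$\varepsilon^2\EE_i\tau\lesssim B+i+(1+r_i)T_i$.  We average over the prior and
use the backup for $i>n$.  This yields
\[
    \varepsilon^2\EE\tau\lesssim B+\sum_{i\leq n}v_iT_i+t_n(z_1+\|z\|_1).
\]

By Lemma~\ref{lem:certificates} and \eqref{eq:weights}, it remains to bound
$z_1\sum_{i\geq2}v_i$.  For $i\geq2$ we have $z_1\leq2z_2+\log(1/b_i)$ and
$1+r_i\lesssim\log i$.  Also, $\log y\leq y$ gives
$b_i\log(1/b_i)\leq3b_i\log i+i^{-3}$.  Thus
\begin{equation}
    \sum_{i=2}^nv_i\log\frac1{b_i}
    \lesssim\sum_{i=2}^n\bigl(b_i\log^2i+i^{-3}\log i\bigr)
    \lesssim B,
    \label{eq:entropy}
\end{equation}
and $z_1\sum_{i\geq2}v_i\lesssim\|z\|_2+B$.
\end{proof}

\begin{theorem}[Optimal witness bound]
\label{thm:upper}
Let $0<\delta\leq(1-b_1)/2$.  From any $\varepsilon$-witness system one can
construct a deterministic procedure with
$\PP(\widehat I\neq I^\star)\leq\delta$ and
$\EE\tau\lesssim\Phi_\delta(b)/\varepsilon^2$.  In particular, every
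$\eta$-separating design satisfies
\begin{equation}
    V_\delta(\gamma_S;b)\lesssim\frac{\Phi_\delta(b)}{\eta^2}.
    \label{eq:upper}
\end{equation}
Moreover, for every $\delta\in(0,1)$, such a design satisfies
\begin{equation}
    V_\delta(\gamma_S;b)
    \lesssim\frac1{\eta^2}
    \left(\sum_{i=1}^Mib_i+\bigl(\sqrt M+Mb_1\bigr)\log\frac3\delta\right),
    \label{eq:simple-upper}
\end{equation}
and this bound is achieved with error at most $\delta$ under each candidate.
\end{theorem}

\begin{proof}
For \eqref{eq:simple-upper}, apply Lemma~\ref{lem:witness} and
Proposition~\ref{prop:profile} with $n=M$ and
$z_j=\lceil\log(3/\delta)\rceil$.  Note that
$\sum_iib_i=\sum_{k\geq0}t_k\geq1/(2b_1)$.

For the first assertion, let $n_0:=|\{j\geq2:b_j>\lambda\}|\geq1$ and set
\[
    n:=1+\min\{n_0,\lceil2\|x\|_1\rceil\},
    \qquad
    z_j:=\left\lceil\log\frac{b_j}\lambda\right\rceil+3\quad(j\leq n).
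\]
These satisfy the hypotheses of Proposition~\ref{prop:profile}.  By
\eqref{eq:water},
\[
    \delta-t_n=(n-1)\lambda-\lambda\sum_{j>n}(e^{x_j}-1).
\]
If $n-1=n_0$, the last sum is zero.  Otherwise $n-1\geq2\|x\|_1$, so
$x_j\leq1/2$ for $j>n$, and the sum is at most
$\frac43\|x\|_1\leq\frac23(n-1)$.  In both cases $\delta-t_n\geq n\lambda/6$.  The
error probability is therefore at most
\[
    t_n+\sum_{j\leq n}3b_je^{-z_j}\leq t_n+3e^{-3}n\lambda\leq\delta.
\]

We now bound the terms of \eqref{eq:profile}.  By \eqref{eq:basic},
$n\lesssim\|x\|_1$.  Hence
\[
    \|z\|_1\lesssim\|x\|_1,
    \qquad
    \|z\|_2\leq\|x\|_2+4\sqrt n\lesssim\Phi_\delta(b).
\]
Next, $\sum_{i\leq n}ib_i\leq\sum_{k<n}t_k\leq G_\delta+n\delta$, so
$B\lesssim\Phi_\delta(b)$.  Finally, $t_n\leq\delta$ and
$\sum_{i=2}^nb_i=1-b_1-t_n\geq\delta$.  Together with \eqref{eq:entropy}, this
gives
\[
    t_nz_1\leq2\delta z_2+\delta\log\frac1{b_2}
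    \leq2\delta\|z\|_1+\sum_{i=2}^nb_i\log\frac1{b_i}
    \lesssim\Phi_\delta(b).
\]
So $\varepsilon^2\EE\tau\lesssim\Phi_\delta(b)$, and \eqref{eq:upper} follows
from Lemma~\ref{lem:witness}.
\end{proof}

\section{Designs that attain the bound}
\label{sec:lower}

Throughout this section, $0<\eta\leq1$ and $0<\delta\leq(1-b_1)/2$.  We use two
designs.  The first accounts for all of $\Phi_\delta(b)$ except $\|x\|_2$, and
the second accounts for that term.

\subsection{Designs from set systems}

Let $F_1,\ldots,F_M$ be distinct subsets of $[M]$.  The associated design has
evaluations $a\in[M]$ and binary responses.  Under candidate $j$, the response to
$a$ is $1$ with probability $\frac12+\frac\eta4$ if $a\in F_j$, and with
probability $\frac12-\frac\eta4$ otherwise.  With the response as its own
summary, this design is $\eta$-separating.  Put $\rho:=(2+\eta)/(2-\eta)$.  Then
$\rho-1\leq2\eta$, and the Kullback--Leibler divergence between the two response
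laws, in either order, is $\frac\eta2\log\rho\leq\eta^2$.

It suffices to consider procedures with $\EE\tau<\infty$.  Let $N_a$ be the
number of uses of $a$.  Let $D_{ij}$ be the divergence of the law of the stopped
history under $i$ from its law under $j$.  The chain rule at a stopping time
(see \cite[Lemma~1]{kaufmann2016} and its proof) gives
\begin{equation}
    D_{ij}\leq\eta^2\sum_{a\in F_i\triangle F_j}\EE_iN_a.
    \label{eq:chain}
\end{equation}
For any event $A$ determined by the stopped history,
\begin{align}
    D_{ij}&\geq\tfrac12\PP_j(A)-\PP_i(A),
    \label{eq:kl-linear}\\
    D_{ij}&\geq\PP_i(A)\log\frac1{\PP_j(A)}-1.
    \label{eq:kl-log}
\end{align}
The first is the variational bound $D_{ij}\geq\EE_if-\log\EE_je^f$ with
$f=-(\log2)\1_A$.  The second follows from data processing, since a binary
entropy is less than one.

\subsection{The star design}

The \emph{star design} has $F_1=\varnothing$ and $F_j=\{j\}$ for $j\geq2$.  It is
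the usual hard instance for noisy OR \cite{feige1994}.  Here the procedure may
distribute its error among the candidates as it likes.  To handle this we bound
the drift of a potential, a method also used in
\cite[Section~4.1]{naghshvar2013}.

\begin{proposition}[Cost of the star design]
\label{prop:star}
In the star design, every procedure with error at most $\delta$ satisfies
\[
    \eta^2\EE\tau\gtrsim G_\delta+(b_1+\delta)\|x\|_1.
\]
\end{proposition}

\begin{proof}
Let $u_j(t)$ be $b_j$ times the likelihood ratio of candidate $j$ to candidate
$1$ after $t$ evaluations, and let $U_t:=\sum_ju_j(t)$.  Changing measure gives
\begin{equation}
    \EE\tau=\EE_1\sum_{0\leq t<\tau}U_t,
    \qquad
    \EE_1u_{\widehat I}(\tau)=1-\delta',
    \qquad
    \EE_1\sum_{j\neq\widehat I}u_j(\tau)=\delta',
    \label{eq:change}
\end{equation}
where $\delta'\leq\delta$ is the error of the procedure.  Define
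\[
    \psi(u):=\min\{u,\lambda\}+\lambda\log_+\frac u\lambda,
    \qquad
    \Psi_t:=\sum_{j=1}^M\psi(u_j(t)).
\]
The function $\psi$ is concave, with $\psi(u)\leq u$ and
$\psi'(u)=\min\{1,\lambda/u\}$.  Initially
$\Psi_0=\psi(b_1)+\delta+\lambda\|x\|_1$.  By \eqref{eq:change}, Jensen's
inequality and $\psi'\leq1$,
\[
    \EE_1\Psi_\tau\leq\delta'+\psi(1-\delta')\leq\delta+\psi(1-\delta).
\]
Also $1-\delta=b_1+\sum_{j\geq2}b_j(1-e^{-x_j})\leq b_1(1+\|x\|_1)$.  Since
$\|x\|_1\geq\log2$, we conclude that
\begin{equation}
    \Psi_0-\EE_1\Psi_\tau
    \geq\lambda\bigl(\|x\|_1-\log(1+\|x\|_1)\bigr)
    \geq\frac{\lambda\|x\|_1}5.
    \label{eq:potential-drop}
\end{equation}

Evaluation $1$ changes no $u_j$.  Evaluation $j\geq2$ changes only $u_j$, which
it multiplies by some $\xi\in\{\rho,1/\rho\}$.  Under $\PP_1$, this factor has
conditional mean $1$, and $\log\xi$ has conditional mean at least $-\eta^2$.  The
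function $\psi(u)-\lambda\log u$ is convex.  Hence the increment
$\Delta_t:=\Psi_{t+1}-\Psi_t$ has conditional mean at least $-\lambda\eta^2$.  The
formula for $\psi'$ gives $|\Delta_t|\leq2\eta\min\{u_j(t),\lambda\}$.  So the
increments are bounded, and $\Delta_t^2\leq4\lambda\eta^2U_t$.  Optional stopping
and \eqref{eq:potential-drop} now give
\begin{equation}
    \eta^2\EE\tau\geq b_1\eta^2\EE_1\tau\geq\frac{b_1\|x\|_1}5.
    \label{eq:b1-term}
\end{equation}

For the term $\delta\|x\|_1$, let $f(s):=2s^2-s^3/\delta$ on $[0,\delta]$ and
$f(s):=\delta s$ for $s\geq\delta$.  This function is continuously differentiable
and Lipschitz.  It satisfies $f(s)\leq\delta s$ and $0\leq f'(s)\leq4s$, and
$f''\geq-2$ away from $s=\delta$.  Thus
\[
    f(\Psi_{t+1})-f(\Psi_t)\geq f'(\Psi_t)\Delta_t-\Delta_t^2.
\]
As $\Psi_t\leq U_t$, the right side has conditional mean at least
$-8\lambda\eta^2U_t$.  We apply optional stopping again, with \eqref{eq:change}
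and $\Psi_0\geq\delta$, to get
\[
    8\lambda\eta^2\EE\tau
    \geq f(\Psi_0)-\EE_1f(\Psi_\tau)
    \geq\delta(\Psi_0-\EE_1\Psi_\tau).
\]
By \eqref{eq:potential-drop}, $\eta^2\EE\tau\geq\delta\|x\|_1/40$.

For the term $G_\delta$, fix a real $s\geq0$ and let
$A_j:=\{\tau\leq s,\ \widehat I=j\}$.  Apply \eqref{eq:chain} and
\eqref{eq:kl-linear} with $i=1$ to the history stopped at
$\min\{\tau,\lfloor s\rfloor\}$.  Summing over $j\geq2$ and adding the term $j=1$
gives $\sum_j\PP_j(A_j)\leq2\eta^2s+3$.  For any integer $k\geq2\eta^2s+3$, it
follows that $\sum_jb_j\PP_j(A_j)\leq1-t_k$, and so $\PP(\tau>s)\geq t_k-\delta$.
Integrating over $s$ gives
\[
    2\eta^2\EE\tau\geq\sum_{k\geq4}(t_k-\delta)_+\geq G_\delta-4.
\]
This suffices if $G_\delta\geq8$.  If $G_\delta<8$, then $b_1>1/64$ by
\eqref{eq:basic}, and \eqref{eq:b1-term} gives
$\eta^2\EE\tau\gtrsim1\gtrsim G_\delta$.
\end{proof}

\subsection{A design with many scales}

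To force the term $\|x\|_2$, we give each likely candidate many rivals, no more
than a constant number of which can be tested against it by one evaluation.  When
all $x_j$ are equal, the points and lines of a projective plane do this, as in
\cite{klrs1996}.  A general prior requires ``lines'' of many different sizes at
once.  We obtain them by concatenating Reed--Solomon codes
\cite{reed1960,forney1966}, with a different inner field at each scale.  Set
$x_j:=0$ and $b_j:=0$ for $j>M$.

\begin{lemma}[Weighted packing]
\label{lem:packing}
Let $h\geq1$ be an integer with $k:=16^h<M$.  Put
\[
    y_r:=x_{4^{r+1}},
    \qquad
    \Xi:=\Bigl(\sum_{r=2h}^{4h-1}4^ry_r^2\Bigr)^{1/2}.
\]
There are nonempty sets $\Gamma_j\subseteq[k]$, for $k<j\leq M$, such that:
\begin{enumerate}
    \item any two distinct elements of $[k]$ lie together in $\Gamma_j$ for at
    most $18$ indices $j$;
    \item $\sum_{j:\,i\in\Gamma_j}x_j\geq\Xi/2$ for every $i\in[k]$.
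\end{enumerate}
\end{lemma}

\begin{proof}
If $\Xi=0$, take every $\Gamma_j=\{1\}$.  Otherwise let $q:=2^h$, so that
$k=q^4$, and consider the scales $2h\leq r<4h$ with $y_r>0$.  Let
\[
    m_r:=\bigl\lceil q\,4^ry_r^2/\Xi^2\bigr\rceil.
\]
Then $m_r\leq q$ and $\sum_rm_r\leq q+2h\leq2q$.  Taking consecutive arcs in a
cyclic ordering of the field $\mathbb F_q$, we find sets
$C_r\subseteq\mathbb F_q$ of size $m_r$ such that no element lies in more than
two of them.  Let $q_r$ be the largest power of two with $m_rqq_r^2\leq4^r$.
Since $4^r\geq q^4$, we have $q_r\geq q$.

Assign to the elements $i\in[k]$ distinct polynomials $f_i$ of degree at most
three over $\mathbb F_q$.  For each scale $r$, also assign distinct polynomials
$g_{r,i}$ of degree at most three over $\mathbb F_{q_r}$.  For each tuple
$(\alpha,u,\omega,v)\in C_r\times\mathbb F_q\times\mathbb F_{q_r}^2$, choose a
different index $j\in(4^r,4^{r+1}]$ and set
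\[
    \Gamma_j:=\{i\in[k]:f_i(\alpha)=u,\ g_{r,i}(\omega)=v\}.
\]
There are enough indices, and they are at most $M$ because $y_r>0$.  Replace
every empty or unassigned set by $\{1\}$.

If two distinct elements lie in a common set, their polynomials agree at
$\alpha$ and at $\omega$.  There are at most three choices of $\alpha$, then two
of $r$, and then three of $\omega$.  These determine $u$ and $v$, which proves the
first claim.  At scale $r$, each $i$ lies in at least
\[
    m_rq_r\geq\frac12\sqrt{\frac{m_r4^r}q}\geq\frac{4^ry_r}{2\Xi}
\]
sets $\Gamma_j$, and each of these has $x_j\geq y_r$.  Summing over $r$ proves the
second claim.
\end{proof}

\begin{proposition}[Cost of the packing design]
\label{prop:packing}
If $b_1+\delta\leq1/256$, there is a set system in whose design every procedure
with error at most $\delta$ satisfies
\[
    \|x\|_2\lesssim\eta^2\EE\tau+G_\delta+b_1\|x\|_1.
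\]
\end{proposition}

\begin{proof}
Let $h$ be the largest integer such that $k:=16^h$ satisfies
$\sum_{j\leq4k}b_j\leq1/2$.  Then $h\geq1$ and $4k<M$.  The first $64k$ candidates
have mass greater than $1/2$, and $t_{4k+s}-\delta\geq\frac14-sb_{4k}$ for
$s\geq0$.  Hence
\begin{equation}
    kb_1\geq\sum_{i\leq k}b_i\geq\frac1{128},
    \qquad
    4k\leq\frac1{b_{4k}}\leq32G_\delta.
    \label{eq:k-facts}
\end{equation}
Take $\Xi$ and $\Gamma_j$ from Lemma~\ref{lem:packing}.

We first compare $\|x\|_2$ with $\Xi$ by splitting the coordinates into three
ranges.  For $j\leq4k$, we have $x_j\leq y_{2h}+\log(1/b_{4k})$.  By
\eqref{eq:k-facts} and $\log y\leq\sqrt y$, these coordinates have Euclidean norm
at most $2\Xi+32G_\delta$.  For $4k<j\leq4k^2$, we use $x_j\leq y_r$ on
$(4^{r+1},4^{r+2}]$, which gives norm at most $\sqrt{12}\,\Xi$.  For $j>4k^2$, we
have $x_j\leq\|x\|_1/(4k^2)$, which gives norm at most
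$\|x\|_1/(2k)\leq64b_1\|x\|_1$.  Thus
\begin{equation}
    \|x\|_2\lesssim\Xi+G_\delta+b_1\|x\|_1.
    \label{eq:norm-split}
\end{equation}

Define $F_i:=\{i\}$ for $i\leq k$, and $F_j:=\Gamma_j\cup\{j\}$ for $j>k$.  These
sets are distinct.  Fix a procedure with error at most $\delta$, and write
\[
    V:=\eta^2\EE\tau,\qquad
    s_j:=\PP_j(\widehat I=j),\qquad
    e_j:=1-s_j,\qquad
    \sigma:=\sum_{j=1}^Ms_j.
\]
For $i\leq k$, let $L_i:=\{j>k:i\in\Gamma_j\}$.  If $j\in L_i$, then
$F_i\triangle F_j=F_j\setminus\{i\}$.  Each evaluation belongs to at most $18$ of
these sets, so \eqref{eq:chain} gives
\begin{equation}
    \sum_{j\in L_i}D_{ij}\leq18\eta^2\EE_i\tau.
    \label{eq:load}
\end{equation}
By \eqref{eq:kl-linear} with $A=\{\widehat I=j\}$, it follows that
$\sum_{j\in L_i}s_j\leq36\eta^2\EE_i\tau+2$.  Every $j>k$ lies in some $L_i$.
Summing over $i\leq k$ and using \eqref{eq:k-facts}, we obtain
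\begin{equation}
    \sigma\leq3k+\frac{36V}{b_k}\lesssim(1+V)G_\delta.
    \label{eq:sigma}
\end{equation}

This limits how far the errors can exceed the water-filling levels.  For
$j\geq2$, let $d_j:=\log_+(b_je_j/\lambda)$.  Then $0\leq d_j\leq x_j$ and
$\log(1/e_j)\geq x_j-d_j$.  By the error constraint and \eqref{eq:water},
\begin{align*}
    \lambda\sum_{j\geq2}\bigl(\exp(d_j)-1\bigr)
    &=\sum_{j\geq2}\bigl(b_je_j-\min\{b_je_j,\lambda\}\bigr)\\
    &\leq\sum_{j\geq2}\bigl(\min\{b_j,\lambda\}-e_j\min\{b_j,\lambda\}\bigr)
    \leq\lambda\sigma.
\end{align*}
Hence $\|d\|_2^2\leq2\sigma$.  Put $w_j:=d_j+\min\{1,x_j\}$.  By
\eqref{eq:basic} and \eqref{eq:sigma},
\begin{equation}
    \|w\|_1\leq2\|x\|_1,
    \qquad
    \|w\|_2\leq\sqrt{2\sigma}+\sqrt{\|x\|_1}
    \lesssim V+G_\delta+b_1\|x\|_1.
    \label{eq:w-norms}
\end{equation}

For $j\in L_i$, we have $D_{ij}\geq s_ix_j-w_j$.  Indeed, the right side is
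nonpositive if $x_j\leq1$.  If $x_j>1$, the claim follows from \eqref{eq:kl-log}
with $A=\{\widehat I=i\}$, since $\PP_j(A)\leq e_j$.  Also
$\sum_{i\leq k}b_is_i\geq\frac1{128}-\delta\geq\frac1{256}$.  Multiply
\eqref{eq:load} by $b_i$ and sum over $i\leq k$.  With
$p_j:=\sum_{i\in\Gamma_j}b_i$, the second property in Lemma~\ref{lem:packing}
gives
\[
    18V\geq\frac\Xi{512}-\sum_{j>k}p_jw_j.
\]
The first property gives
\[
    \sum_{j>k}(p_j-b_1)_+^2
    \leq\sum_{j>k}\ \sum_{\substack{i,l\in\Gamma_j\\i\neq l}}b_ib_l\leq18.
\]
By Cauchy--Schwarz, $\sum_{j>k}p_jw_j\leq b_1\|w\|_1+\sqrt{18}\,\|w\|_2$.  With
\eqref{eq:w-norms}, this shows that $\Xi\lesssim V+G_\delta+b_1\|x\|_1$.  Now
apply \eqref{eq:norm-split}.
\end{proof}

\begin{theorem}[Matching lower bound]
\label{thm:lower}
For every prior $b$, every $0<\delta\leq(1-b_1)/2$, and every $0<\eta\leq1$,
there is an $\eta$-separating design with $M$ evaluations and binary responses
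such that
\[
    V_\delta(\gamma_S;b)\gtrsim\frac{\Phi_\delta(b)}{\eta^2}.
\]
\end{theorem}

\begin{proof}
If $b_1+\delta>1/256$, then $\|x\|_2\leq256(b_1+\delta)\|x\|_1$, and the star
design works by Proposition~\ref{prop:star}.  Otherwise,
Propositions~\ref{prop:star} and~\ref{prop:packing} show that the values of the
two designs add up to at least a constant times $\Phi_\delta(b)/\eta^2$.  Take the
design with the larger value.
\end{proof}

\begin{remark}[The sense in which the bound is optimal]
Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the largest value among
$\eta$-separating designs.  A particular design may be much cheaper.  Some
restriction on $\eta$ is needed in the lower bound, since at $\eta=2$ one can
identify the model without error in $M-1$ evaluations.  We have not optimized the
universal constants.
\end{remark}

\section{Learning the procedure from calibration samples}
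\label{sec:calibration}

In the outer problem of \cite{dasgupta2026}, a design is a subset $S$ of a finite
collection of modules.  Module $u$ has cost $\kappa_u$ and provides a finite set
$\mathcal A_u$ of evaluations.  The design has cost
$C(S):=\sum_{u\in S}\kappa_u$ and provides
$\mathcal A_S:=\bigcup_{u\in S}\mathcal A_u$.  Let $A_0$ be the total number of
distinct evaluations in all modules.

We keep their calibration scheme and its sample size.  Fix
$0<\eta_-<\eta_+\leq2$ and $\beta\in(0,1)$, and let
\[
    g:=\eta_+-\eta_-,\qquad
    m:=\binom M2,\qquad
    \Lambda:=K\log2+\log\frac{2mA_0}\beta,\qquad
    N:=\left\lceil\frac{16\Lambda}{g^2}\right\rceil.
\]
Let $\widehat Q_i^a$ be the empirical law of $N$ samples from $Q_i^a$, with all
samples independent.  Call $S$ an \emph{empirical cover} if
\[
    \max_{a\in\mathcal A_S}\|\widehat Q_i^a-\widehat Q_j^a\|_1
    \geq\eta_-+\frac g2
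    \qquad\text{for all }i\neq j.
\]
Finding a cheapest empirical cover is a weighted set cover problem.

The first item below restates the outer guarantees of
\cite[Theorem~4.2]{dasgupta2026}.  The second replaces the online bound of that
theorem.  A bound on $V_\delta$ allows the procedure to know the true response
laws, and the third item removes this requirement.

\begin{theorem}[One-shot guarantee with optimal online cost]
\label{thm:calibration}
With probability at least $1-\beta$ over the $NMA_0$ calibration samples, the
following hold for all priors $b$ and all $0<\delta\leq(1-b_1)/2$.
\begin{enumerate}
    \item Each $\eta_+$-separating design is an empirical cover, and each
    empirical cover is $\eta_-$-separating.  Hence an $\alpha$-approximate
    cheapest empirical cover costs at most $\alpha$ times as much as any
    $\eta_+$-separating design.
    \item Each empirical cover $\widehat S$ satisfies
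    \[
        V_\delta(\gamma_{\widehat S};b)\lesssim\frac{\Phi_\delta(b)}{\eta_-^2}.
    \]
    \item If $g\leq\eta_-/3$, then error at most $\delta$ and expected cost
    $O(\Phi_\delta(b)/\eta_-^2)$ are achieved on $\widehat S$ by a deterministic
    procedure computed from $b$, $\delta$, the two margins, and the empirical
    laws.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Z_i^a(E):=\widehat Q_i^a(E)-Q_i^a(E)$.  For $i\neq j$, Hoeffding's
inequality gives
\[
    \Pr\bigl(Z_i^a(E)-Z_j^a(E)>g/4\bigr)\leq e^{-\Lambda},
    \qquad
    \Pr\bigl(Z_i^a(E)>g/4\bigr)\leq e^{-2\Lambda}.
\]
Take a union bound over $(i<j,a,E)$ for the first event and over $(i,a,E)$ for the
second.  Since $M\leq2m$ and $e^{-\Lambda}\leq1/2$, the total failure probability
is at most
\[
    2^KA_0\bigl(me^{-\Lambda}+Me^{-2\Lambda}\bigr)\leq\beta.
\]
Replacing $E$ by its complement reverses the signs.  So, outside the failure
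event, both kinds of deviation are at most $g/4$ in absolute value.

The first kind shows that each empirical $\ell_1$ distance is within $g/2$ of the
true one.  This proves item~1, and item~2 follows from Theorem~\ref{thm:upper}.
The second kind lets us apply Lemma~\ref{lem:witness} to the empirical laws, with
$\zeta=g/4$ and $\widetilde\eta=\eta_-+g/2$.  If $g\leq\eta_-/3$, we obtain a
witness system with
\[
    \varepsilon=\frac{\eta_-}8-\frac{3g}{16}\geq\frac{\eta_-}{16}.
\]
Item~3 now follows from the first assertion of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
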